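\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\muall}{\boldsymbol\mu_{\mathrm{all}}}
\newcommand{\tr}{^{\mathrm{T}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Breeden--Panagou Theorems on
Non-Interfering Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
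\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of two theorems of Breeden
and Panagou on the joint feasibility of Control Barrier Functions (CBFs)
over a compact convex control set containing the origin. The theorems
concern CBFs whose input gradients have pairwise nonnegative inner
products. Each CBF is designed for a smaller control set having either
1)~the orthogonal extension property, in which case the CBFs must also be
simple, or 2)~the quadrant extension property. We project one point onto
the polyhedron defined by the CBF conditions, and show by linear algebra
that no hyperplane separates the result from the control set. The proof
treats all dimensions and numbers of constraints alike, and avoids two
steps of the original argument that fail in general. Under the same
hypotheses, it also shows that the input bound in the usual quadratic
program is redundant when the nominal input is zero (case 1) or lies in
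the smaller control set (case 2).
\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) turns a requirement on the state of a
system into an affine inequality on its input \cite{Ames}. Several
requirements give several inequalities, which are usually enforced
together by a Quadratic Program (QP). When the input is bounded, each
inequality may be feasible by itself while the QP has no solution.

One response to this difficulty is to test a given family of CBFs. This
can be done numerically \cite{Tan}, by Farkas-type conditions when the
input is unbounded \cite{Molnar,Cohen}, or through the support function of
the control set \cite{Sah,Yang}. Another is to exploit structure, such as
parallel constraint directions \cite{Mousavi}. Breeden and Panagou
\cite{BP} proposed a rule that applies at the design stage. Every CBF is
designed for a reduced control set $\U'\subset\U$ having one of two
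\emph{extension properties}, and the CBFs are required to be
\emph{non-interfering}. Their main results \cite[Thms.~1--2]{BP},
restated below, conclude that one input in $\U$ then satisfies all the CBF
conditions.

The only earlier argument for these theorems that we know of is the one in
\cite{BP}. For each extension property, it first treats two constraints,
in one case by a planar figure. It then passes to $M$ constraints in
$\reals^m$ by discarding all but at most $m$ of them as redundant, and
building a point of $\U$ meant to satisfy the rest.
Section~\ref{sec:example} shows that two steps of this passage fail
already for $m=3$.

Relative to \cite{BP}, the present paper makes two contributions. The
first is a complete proof of both theorems, under their original
hypotheses, by a more direct route. We start from the least-norm solution
of the CBF conditions, so the $M$ inequalities hold by definition and only
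membership in $\U$ needs proof. This takes one reduction common to both
theorems and one estimate for each. There is no separate two-constraint
case, no distinction between $M\le m$ and $M>m$, and no construction of
orthants or spheres. The second contribution is a by-product: for the
nominal inputs specified in Proposition~\ref{prop:qp}, the QP respects the
input bound without its being imposed.

The tools are classical. Lemma~\ref{lem:reduce} adapts the elimination
step in the usual proof of Carath\'eodory's theorem
\cite[Sec.~17]{Rock}. Dropping a vector when its coefficient reaches zero,
and adding one that correlates positively with a residual, are the moves
of the active-set methods of Lawson and Hanson \cite{LH} and Wolfe
\cite{Wolfe}. Lemma~\ref{lem:oep} also uses the folklore fact that a point
of a polyhedron projects into its nearest facet. Lemma~\ref{lem:qep}
combines Schur's row-sum bound with the fact that a contraction is an
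average of orthogonal matrices (see, e.g., \cite{SPW}). Each of these
steps is proved where it is used.

\section{Preliminaries}

\subsection{Notations}

We write $[M]=\{1,\dots,M\}$, $a\cdot b$ for the Euclidean inner product,
and $\|\cdot\|$ for its norm. For a finite family $V$ of vectors,
$\cone V$ is the set of their nonnegative combinations and $\proj_V$ is
the orthogonal projection onto their span. The cone and span of the empty
family are $\{0\}$. The \emph{Gram--Schmidt sum} of a list
$(\xi_1,\dots,\xi_r)$ is
\begin{equation}
\sum_{i\in[r]}\big(\xi_i-\proj_{\{\xi_1,\dots,\xi_{i-1}\}}\xi_i\big),
\label{eq:gs}
\end{equation}
which is $0$ for the empty list. We quote two textbook facts
\cite[Secs.~28 and 13]{Rock}.
\begin{itemize}
\item[(F1)] \emph{Lagrange multipliers.} The least-norm point $p$ of a
nonempty polyhedron $\{u\mid a_k\cdot u\ge b_k,\ \forall k\in[M]\}$ has
the form $p=\sum_k\theta_ka_k$, where all $\theta_k\ge0$, and
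$a_k\cdot p=b_k$ whenever $\theta_k>0$.
\item[(F2)] \emph{Separation.} A point $p$ lies in a closed convex set
$\U\subseteq\reals^m$ if, for every $c\in\reals^m$, some $z\in\U$
satisfies $c\cdot z\ge c\cdot p$.
\end{itemize}

\subsection{Model}

The system in \cite{BP} has state $x=(q,v)$ and dynamics
\begin{equation}
\dot q=g_1(q)v,\qquad \dot v=f(q,v)+g_2(q)u .
\end{equation}
As in \cite[Sec.~II-B]{BP}, the control set $\U\subset\reals^m$ is compact
and convex, with $0\in\U$. We fix a safe set $\Ss$ of states and an
arbitrary subset $\U'\subset\U$. Given continuously differentiable
functions $\{h_k\}_{k\in[M]}$ of the state, put
$a_k(x)=-[\nabla_v h_k(x)g_2(q)]\tr$. Their derivatives along the dynamics
are then
\begin{equation}
\dot h_k(x,u)=\dot h_k(x,0)-a_k(x)\cdot u . \label{eq:affine}
\end{equation}

\subsection{Safety Definitions}

The following notions are those of \cite[Defs.~1--2, 4--6]{BP}.

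\begin{definition}
The function $h_k$ is a \emph{CBF for $(\Ss,\U')$} if there is a
class-$\mathcal K$ function $\alpha_k$ such that, at each $x\in\Ss$ with
$h_k(x)\le0$, some $u\in\U'$ satisfies
\begin{equation}
\dot h_k(x,u)\le\alpha_k(-h_k(x)). \label{eq:cbf}
\end{equation}
It is a \emph{simple CBF (SCBF) for $(\Ss,\U')$} if this $u$ can always be
taken to be a nonnegative multiple of $a_k(x)$.
\end{definition}

\begin{definition}
The functions $\{h_k\}_{k\in[M]}$ are \emph{non-interfering on $\Ss$} if
$a_i(x)\cdot a_j(x)\ge0$ for all $i,j\in[M]$ and $x\in\Ss$.
\end{definition}

\begin{definition}
The set $\U'$ has the \emph{orthogonal extension property (OEP)} with
respect to $\U$ if $\U$ contains the Gram--Schmidt sum of every list of
$m$ vectors from $\U'$ with pairwise nonnegative inner products.
\end{definition}

Repeating an entry adds a zero term to \eqref{eq:gs}, so the OEP covers
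shorter lists too, as it does in \cite[Lemmas~4--5]{BP}. The empty list is
covered because $0\in\U$.

\begin{definition}
The set $\U'$ has the \emph{quadrant extension property (QEP)} with
respect to $\U$ if, whenever $m$ mutually orthogonal hyperplanes each meet
$\U'$, their common point lies in $\U$.
\end{definition}

\subsection{Safe Quadratic Program Control}

Let $\A=\{x\in\Ss\mid h_k(x)\le0,\ \forall k\in[M]\}$. For $x\in\A$, put
$b_k(x)=\dot h_k(x,0)-\alpha_k(-h_k(x))$. By \eqref{eq:affine}, the $M$
conditions \eqref{eq:cbf} define the polyhedron
\begin{equation*}
\W(x)=\{u\in\reals^m\mid a_k(x)\cdot u\ge b_k(x),\ \forall k\in[M]\}.
\end{equation*}
The admissible inputs satisfying all of them form the set
$\muall(x)=\W(x)\cap\U$, and the usual controller is
\begin{equation}
u(x)=\argmin_{u\in\W(x)\cap\,\U}\|u-u_{\mathrm{nom}}(x)\|^2 .
\label{eq:qp}
\end{equation}

\begin{problem}
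Show that $\muall(x)\neq\emptyset$ on $\A$, for non-interfering SCBFs
under the OEP and for non-interfering CBFs under the QEP.
\end{problem}

\subsection{Assumptions and Motivating Example}\label{sec:example}

From now on, $\{h_k\}_{k\in[M]}$ are CBFs for $(\Ss,\U')$ that are
non-interfering on $\Ss$. We fix $x\in\A$ and omit it from the notation.
There are then inputs $w_1,\dots,w_M\in\U'$ such that
\begin{equation}
a_i\cdot a_j\ge0,\qquad a_k\cdot w_k\ge b_k,\qquad
\forall i,j,k\in[M]. \label{eq:data}
\end{equation}
For SCBFs, we choose $w_k$ to be a nonnegative multiple of $a_k$. The next
example explains why we depart from the construction in \cite{BP}.

\begin{example}\label{ex}
In $\reals^3$, let $\U'$ and $\U$ be the balls of radii $3$ and $3\sqrt3$
about the origin. Both extension properties hold, since the points they
concern are sums of three orthogonal vectors of length at most $3$. Take
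$a_k=w_k$ and $b_k=\|w_k\|^2$ in the two cases below, so that
\eqref{eq:data} holds.

1) Let $w_1=(3,0,0)$, $w_2=(2,2,0)$, $w_3=(2,-2,0)$. For $M\le m$, the
proof of \cite[Lemma~5]{BP} selects the Gram--Schmidt sum in order of
decreasing length. This is $z=(3,2,0)$, which is infeasible because
$a_3\cdot z=2<8=b_3$. Exchanging $w_2$ and $w_3$ fails symmetrically.

2) Let the $w_k$ be $(\pm1,0,1)$ and $(0,\pm1,1)$. The proofs of
\cite[Lemmas~5 and 7]{BP} assert that at most $m=3$ constraints are
non-redundant. Here all four are, since each is the only one violated by
one of the points $(\pm1,0,2)$, $(0,\pm1,2)$.
\end{example}

\section{Methodology}

We begin by choosing the input. The polyhedron $\W$ contains $t\sum_ja_j$
for large $t$, because \eqref{eq:data} gives
$a_k\cdot\sum_ja_j\ge\|a_k\|^2$, and gives $b_k\le0$ if $a_k=0$. Write its
least-norm point as $p^*=\sum_k\theta^*_ka_k$ by (F1), and let
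$I^*=\{k\mid\theta^*_ka_k\ne0\}$. For $k\in I^*$,
\begin{equation}
0<\theta^*_k\|a_k\|^2\le a_k\cdot p^*=b_k\le a_k\cdot w_k .
\label{eq:active}
\end{equation}
Hence $p^*\in\B_{I^*}$, where for $I\subseteq[M]$ we define
\begin{equation*}
\B_I=\{p\in\cone\{a_k\}_{k\in I}\mid
a_k\cdot p\le a_k\cdot w_k,\ \forall k\in I\}.
\end{equation*}
By (F2), it is enough to find, for each $p\in\B_{I^*}$ and
$c\in\reals^m$, a point $z\in\U$ with $c\cdot z\ge c\cdot p$. We
abbreviate $\proj_{\{a_k\}_{k\in I}}$ to $\proj_I$.

\subsection{Reducing to Independent Constraints}

\begin{lemma}\label{lem:reduce}
Let $p\in\B_I$ and $c\in\reals^m$. There exist $J\subseteq I$ and
$p'\in\B_J$ such that 1) $c\cdot p'\ge c\cdot p$, 2) $\{a_k\}_{k\in J}$
are linearly independent, and 3) $\proj_Jc=\sum_{k\in J}\lambda_ka_k$ with
all $\lambda_k>0$.
\end{lemma}

\begin{proof}
Take a minimal $J\subseteq I$ for which some $p'\in\B_J$ satisfies 1). For
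$k\in J$, put
\begin{equation}
y_k=a_k-\proj_{J\setminus\{k\}}a_k . \label{eq:y}
\end{equation}
This is a combination of $\{a_j\}_{j\in J}$ with coefficient $1$ on $a_k$.
It satisfies $a_k\cdot y_k=\|y_k\|^2$, and $a_j\cdot y_k=0$ for the other
$j\in J$.

Suppose $c\cdot y_k\le0$. Write $p'$ with nonnegative coefficients, and
take the least $t\ge0$ at which a coefficient of $p'-ty_k$ is zero, say
that of $a_l$. Then $p'-ty_k$ lies in $\B_{J\setminus\{l\}}$ and
satisfies 1), contrary to minimality. Thus $c\cdot y_k>0$ for every
$k\in J$. In particular no $y_k$ is zero, which gives 2), and
$c\cdot y_k=\lambda_k\|y_k\|^2$ gives 3).
\end{proof}

The next two lemmas construct $z$ within the span of $\{a_k\}_{k\in J}$,
where $c$ and $\proj_Jc$ define the same linear function. In their proofs
we may therefore replace $(p,c)$ by $(p',\proj_Jc)$ and assume that
\begin{equation}
\begin{gathered}
p\in\B_J,\qquad \{a_k\}_{k\in J}\text{ are linearly independent},\\
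c=\textstyle\sum_{k\in J}\lambda_ka_k\ \text{ with all }\lambda_k>0 .
\end{gathered}\label{eq:reduced}
\end{equation}

\subsection{Using the Extension Properties}

\begin{lemma}\label{lem:oep}
Suppose $a_k=w_k$ for all $k\in I$. For any $p\in\B_I$ and
$c\in\reals^m$, some linearly independent list drawn from
$\{a_k\}_{k\in I}$ has a Gram--Schmidt sum $z$ with
$c\cdot z\ge c\cdot p$.
\end{lemma}

\begin{proof}
We use induction on $|I|$ and assume \eqref{eq:reduced}. If
$J=\emptyset$, then $p=0$ and the empty list works. Otherwise write
$p=\sum_{j\in J}\theta_ja_j$. Here $0\le\theta_j\le1$, because
$\theta_j\|a_j\|^2\le a_j\cdot p\le\|a_j\|^2$.

With $y_j$ as in \eqref{eq:y}, choose $k\in J$ minimizing
$\theta_k\|y_k\|$, and put $\bar p=p-\theta_ky_k$. The coefficient of
$a_j$ in $\bar p$ is $\theta_j-\theta_k(y_k\cdot y_j)/\|y_j\|^2$. It is
zero for $j=k$, and nonnegative for all $j$ by Cauchy--Schwarz. Also
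$a_j\cdot\bar p=a_j\cdot p$ for $j\in J\setminus\{k\}$. Hence
$\bar p\in\B_{J\setminus\{k\}}$.

Among lists of distinct vectors from $\{a_j\}_{j\in J\setminus\{k\}}$,
take one whose Gram--Schmidt sum $\bar z$ maximizes $c\cdot\bar z$. By
induction, $c\cdot\bar z\ge c\cdot\bar p$. Let $K$ be the index set of
this list, and let $\rho=c-\proj_Kc$. Appending $a_j$ to the list changes
$c\cdot\bar z$ by $\rho\cdot a_j$. Thus $\rho\cdot a_j\le0$ for all
$j\in J\setminus\{k\}$, by maximality if $j\notin K$ and by orthogonality
if $j\in K$. Moreover $\rho\cdot y_k=c\cdot y_k=\lambda_k\|y_k\|^2$, so
$\|\rho\|\ge\lambda_k\|y_k\|$. Therefore
\begin{equation*}
\rho\cdot a_k\ge\frac{\rho\cdot c}{\lambda_k}
=\frac{\|\rho\|^2}{\lambda_k}\ge\lambda_k\|y_k\|^2
\ge\theta_k\,c\cdot y_k .
\end{equation*}
Appending $a_k$ now gives a Gram--Schmidt sum $z$ with
$c\cdot z\ge c\cdot\bar p+\theta_k\,c\cdot y_k=c\cdot p$.
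\end{proof}

\begin{lemma}\label{lem:qep}
Suppose $\U'$ contains $0$ and has the QEP with respect to $\U$. For any
$p\in\B_I$ and $c\in\reals^m$, some $z\in\U$ satisfies
$c\cdot z\ge c\cdot p$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:reduced}. If $J=\emptyset$, take $z=0$. Otherwise relabel
so that $J=[r]$, and let $L$ be the span of $a_1,\dots,a_r$. For every
orthonormal basis $E=[e_1\cdots e_r]$ of $L$,
\begin{equation*}
z_E=\textstyle\sum_{k\in[r]}(e_k\cdot w_k)e_k\in\U .
\end{equation*}
To see this, extend $E$ to an orthonormal basis of $\reals^m$. Then apply
the QEP to the hyperplanes with normals $e_k$ that pass through $w_k$ for
$k\le r$ and through $0$ for $k>r$.

Put $c_k=\lambda_ka_k$ and $s_k=\sqrt{c\cdot c_k}\ge\|c_k\|>0$, and let
$T$ be the matrix with columns $c_k/s_k$. Then $Ts=c$ and $\|s\|=\|c\|$.
Since $c_i\cdot c_j\ge0$, every $t\in\reals^r$ satisfies
\begin{equation*}
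\Big\|\sum_kt_kc_k\Big\|^2
\le\sum_{i,j}\frac{t_i^2+t_j^2}{2}\,c_i\cdot c_j=\sum_kt_k^2s_k^2 .
\end{equation*}
That is, $T$ is a contraction. Its singular value decomposition is thus
$T=X\diag(\sigma)Y\tr$, where $\sigma\in[0,1]^r$, $Y$ is orthogonal, and
the columns of $X$ are an orthonormal basis of $L$.

Choose random signs $\epsilon_k\in\{-1,1\}$ with means $\sigma_k$. Then
$E=X\diag(\epsilon)Y\tr$ is a random orthonormal basis of $L$ with mean
$T$. Since
\begin{equation*}
\mathbb E\|Es-c\|^2=\|s\|^2-2\,c\cdot Ts+\|c\|^2=0 ,
\end{equation*}
we have $c=Es$, and so $c\cdot e_k=s_k$, with probability one. Hence
\begin{align*}
\mathbb E[c\cdot z_E]&=\textstyle\sum_ks_k\,\mathbb E[e_k]\cdot w_k
=\sum_kc_k\cdot w_k\\
&\ge\textstyle\sum_kc_k\cdot p=c\cdot p ,
\end{align*}
where the inequality holds because $p\in\B_J$. Some outcome $z=z_E$
therefore has $c\cdot z\ge c\cdot p$.
\end{proof}

Both theorems follow. In each, the first conclusion is that of \cite{BP}
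and the second names a feasible input. Recall that $\U$ is compact and
convex and contains $0$.

\begin{theorem}[cf.\ {\cite[Thm.~1]{BP}}]\label{thm:oep}
Suppose $\U'$ has the OEP with respect to $\U$, and $\{h_k\}_{k\in[M]}$
are SCBFs for $(\Ss,\U')$ that are non-interfering on $\Ss$. Then
$\muall(x)\ne\emptyset$ for every $x\in\A$. Moreover, $\muall(x)$ contains
the least-norm point of $\W(x)$.
\end{theorem}

\begin{proof}
For $k\in I^*$, \eqref{eq:active} shows that $w_k$ is a positive multiple
of $a_k$. Positive rescaling of $(a_k,b_k)$ changes neither $\W$ nor
$\B_{I^*}$, so we may take $a_k=w_k$ for these $k$. For every $c$,
Lemma~\ref{lem:oep} gives a Gram--Schmidt sum $z$ of at most $m$ of these
vectors with $c\cdot z\ge c\cdot p^*$. The OEP gives $z\in\U$, and (F2)
gives $p^*\in\U$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Thm.~2]{BP}}]\label{thm:qep}
Suppose $\U'$ has the QEP with respect to $\U$, and $\{h_k\}_{k\in[M]}$
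are CBFs for $(\Ss,\U')$ that are non-interfering on $\Ss$. Then
$\muall(x)\ne\emptyset$ for every $x\in\A$. Moreover, for each
$u_0\in\U'$, $\muall(x)$ contains the point of $\W(x)$ nearest to $u_0$.
\end{theorem}

\begin{proof}
Take any $u_0\in\U'$, for instance $w_1$. Translating $\U$, $\U'$, $\W$
and the $w_k$ by $-u_0$ preserves \eqref{eq:data} and the QEP, so we may
assume $u_0=0$. The nearest point is then $p^*\in\B_{I^*}$, which lies in
$\U$ by Lemma~\ref{lem:qep} and (F2).
\end{proof}

\begin{remark}
The set $\U'$ need not be convex or closed, or contain the origin. The
dynamics enter only through \eqref{eq:affine} at the single state $x$, so
the same proof applies to any control-affine system.
\end{remark}

\subsection{Simplifying the Quadratic Program}

\begin{proposition}\label{prop:qp}
Let $x\in\A$. Assume either 1) the hypotheses of Theorem~\ref{thm:oep} and
$u_{\mathrm{nom}}(x)=0$, or 2) the hypotheses of Theorem~\ref{thm:qep} and
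$u_{\mathrm{nom}}(x)\in\U'$. Then deleting the constraint $u\in\U$ from
\eqref{eq:qp} does not change its solution.
\end{proposition}

\begin{proof}
By the corresponding theorem, the unique minimizer over $\W(x)$ lies in
$\U$.
\end{proof}

\section{Application to Norm-Bounded Inputs}

Let $\U'$ and $\U$ be the balls of radii $\gamma$ and $\gamma\sqrt m$
about the origin, a pair considered in \cite[Ex.~2]{BP}. Both extension
properties hold, for the reason given in Example~\ref{ex}. Suppose the
$h_k$ are non-interfering CBFs for $(\Ss,\U')$, and that $x\in\A$ and
$\|u_{\mathrm{nom}}(x)\|\le\gamma$. By Proposition~\ref{prop:qp}, the QP
with no input bound returns an input of norm at most $\gamma\sqrt m$,
however large $M$ is. The conditions $u_k\ge\gamma$, $k\in[m]$, attain
this bound.

In the two cases of Example~\ref{ex}, the least-norm inputs are
$(4,0,0)=(2,2,0)+(2,-2,0)$ and $(0,0,2)=(1,0,1)+(-1,0,1)$. Both lie in
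$\U$. The first makes no use of the longest vector $w_1$, and the second
is obtained although no constraint is redundant.

\section{Conclusion}

We have proved the two joint feasibility theorems of \cite{BP} under their
original hypotheses, by showing that a Euclidean projection onto the CBF
conditions lies in the control set. After a common reduction, the OEP case
is an induction on Gram--Schmidt sums and the QEP case is an average over
orthonormal bases. Both estimates use non-interference. They do not
address interfering CBFs, for which \cite{BP} proposes an iterative
algorithm, and it would be useful to know how far $\U'$ must shrink to
tolerate a prescribed amount of interference.

\end{document}
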